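# A Short Proof of the Learning Curve of the Fisher Kernel

Claude

*Autonomous unpublished manuscript*

This letter gives a short proof of the formula of Tsuda, Akaho, Kawanabe, and Müller for the expected generalization error of a Fisher kernel classifier trained on labeled and unlabeled samples. Completing a square splits the error into two terms, each governed by one step of the training procedure. The formula then follows from the variance of a sample mean, and the covariance matrix of the estimator is never computed. We also prove the $O(n^{-3/2})$ remainder in expectation, under explicit regularity conditions. The same identity gives the exact distance to the Cramér-Rao bound.

## 1 Introduction

The Fisher kernel (Jaakkola & Haussler, 1999) turns a density model $q(x\mid\theta)$, $\theta\in\mathbb R^d$, into the feature map

$$f_\theta(x)=\nabla_\theta\log q(x\mid\theta). \tag{1.1}$$

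Training has two steps. First $\theta$ is fitted to all inputs, and then a linear classifier on these features is fitted to the labeled ones. The main theorem of Tsuda, Akaho, Kawanabe, and Müller (2004, theorem 2) gives the learning curve of this procedure and measures the value of the unlabeled samples.

Their proof goes through the sandwich formula for M-estimators. It evaluates eight blocks of two matrices, inverts one matrix, forms the covariance of the estimator, and multiplies by the Fisher information, whereupon most terms cancel. We know of no later proof. One can shorten the calculation by quoting the covariance of a two-step likelihood estimator (Gong & Samaniego, 1981; Murphy & Topel, 1985), best in the simplified form of Parke (1986). That route still rests on the sandwich calculation and on the vanishing of a cross-covariance between the steps, and it gives only a limit in distribution.

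Closest in spirit to our argument is Sheena (2019), who obtained a similar two-term risk for multinomial models from the chain rule of the Kullback-Leibler divergence. There the conditional model does not involve the first-step parameter. Here it does, through equation 1.1, so the chain rule does not separate the steps.

We separate them by completing a square. This identity is classical: it defines the Schur complement and is the local form of parameter orthogonalization (Cox & Reid, 1987). Our observation is that its two squares contain exactly the two linearized training equations, so neither the joint covariance nor the cross-covariance is needed. Section 2 fixes the setting, and section 3 contains the whole proof.

## 2 Model and Regularity Conditions

**2.1 The Two-Step Estimator.** Let $y\in\{+1,-1\}$, $\xi=(w,b)\in\mathbb R^{d+1}$, and $\eta=(\xi,\theta)$. The joint model is

$$q(x,y\mid\eta)=q(x\mid\theta)\,\frac{1+y\,[w^\top f_\theta(x)+b]}{2}.$$

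As in the original theorem, the model is realizable: the true distribution is $p(x,y)=q(x,y\mid\eta^*)$ for some $\eta^*$. The generalization error is

$$R(\eta)=\mathbb E_{x,y}\left[\log\frac{p(x,y)}{q(x,y\mid\eta)}\right],$$

with $R(\eta)=\infty$ if $q(\cdot\mid\eta)$ is not a probability density.

We observe $n$ labeled samples $(x_i,y_i)$ and $m=rn$ unlabeled samples $x_{n+1},\dots,x_N$, all independent, where $N=n+m$ and $r\ge0$ is fixed. The first step maximizes $\sum_{i\le N}\log q(x_i\mid\theta)$. The second maximizes $\sum_{i\le n}\log q(x_i,y_i\mid\xi,\hat\theta)$ over $\xi$, which is the same as maximizing the conditional likelihood. The estimating equation is $v(\hat\eta)=0$, where $v=(v_\xi,v_\theta)$ and

$$v_\xi(\eta)=\frac1n\sum_{i\le n}\nabla_\xi\log q(x_i,y_i\mid\eta),\qquad v_\theta(\eta)=\frac1N\sum_{i\le N}\nabla_\theta\log q(x_i\mid\theta). \tag{2.1}$$

Let $G$ and $U$ be the Fisher information matrices of $q(x,y\mid\eta)$ and $q(x\mid\theta)$ at the true parameter. In terms of the blocks of $G$, the effective Fisher information is

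$$G^E=G_{\theta\theta}-G_{\theta\xi}G_{\xi\xi}^{-1}G_{\xi\theta}.$$

**2.2 Regularity and Consistency.** Tsuda et al. (2004) assume the regularity conditions of M-estimation without listing them. We use the following.

**(A)** On an open ball $B$ centered at $\eta^*$, both $q(x\mid\theta)$ and $q(x,y\mid\eta)$ are positive densities. Their logarithms have continuous parameter derivatives of orders one to three, bounded in norm by a function $M(x)$ with $\mathbb E[M^3]<\infty$.

**(B)** At $\eta^*$, both scores have mean zero, and the expected Hessians of the joint and marginal log densities are $-G$ and $-U$. The matrices $G$ and $U$ are positive definite.

**(C)** The estimator satisfies $v(\hat\eta)=0$ whenever $\hat\eta\in B$. It is consistent in the sense that for each $\varepsilon>0$,

$$\mathbb E\big[(1+R(\hat\eta))\,\mathbf 1\{|\hat\eta-\eta^*|>\varepsilon\}\big]=O(n^{-3/2}). \tag{2.2}$$

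Conditions A and B are of the classical type (Cramér, 1946).¹ Some condition on exceptional samples is unavoidable in a statement about $\mathbb E[R(\hat\eta)]$. For instance, with positive probability all labels agree, and the unconstrained second step then has no maximizer. Remark 2 shows that equation 2.2 is necessary for the theorem whenever $\eta^*$ is a well-separated minimum of $R$. On a compact parameter set, it holds automatically.

**Lemma 1.** *Assume conditions A and B. Let $H\supset B$ be compact, and let $\Theta$ be its projection on the $\theta$ coordinates. Suppose that on $H$ both densities are positive and their logarithms are $M(x)$-Lipschitz in the parameter, and that only $\theta^*\in\Theta$ gives the marginal $p(x)$. If the two maximizations are taken over $\Theta$ and $\{\xi:(\xi,\hat\theta)\in H\}$, then condition C holds.*

The proof is in the appendix. The lemma is not used in section 3.

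The one probabilistic result that we quote is the inequality of Marcinkiewicz and Zygmund (1937), in the following form. There is an absolute constant $C$ such that for independent, identically distributed real variables with mean zero,

$$\mathbb E\Big|\frac1k\sum_{i\le k}X_i\Big|^3\le C\,k^{-3/2}\,\mathbb E|X_1|^3. \tag{2.3}$$

¹ They hold, for example, for $q(x\mid\theta)=(1+\theta x)/2$ on $[-1,1]$ with $(w^*,b^*,\theta^*)=(1/2,0,0)$. They fail if the true posterior approaches 0 or 1, as in the gaussian illustration of Tsuda et al. (2004). In that case an arbitrarily small change of $b$ produces negative probabilities, so the Taylor expansion of $R$ in the original proof is not available either.

## 3 Generalization Error

**3.1 Completing the Square.** By condition B, the expected Jacobian of $v$ at $\eta^*$ is $-L$, where

$$L\delta=(G_{\xi\xi}\delta_\xi+G_{\xi\theta}\delta_\theta,\;U\delta_\theta).$$

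Since $G$ is positive definite, so are $G_{\xi\xi}$ and $G^E$. We can therefore define a norm on vectors $u=(u_\xi,u_\theta)$ by

$$\|u\|^2=u_\xi^\top G_{\xi\xi}^{-1}u_\xi+u_\theta^\top U^{-1}G^EU^{-1}u_\theta .$$

This norm has no term that couples the two steps.

**Lemma 2.** *For every $\delta$, we have $\delta^\top G\delta=\|L\delta\|^2$. Moreover,*

$$\mathbb E\|v(\eta^*)\|^2=\frac{d+1}{n}+\frac{\operatorname{tr}(G^EU^{-1})}{N}. \tag{3.1}$$

**Proof.** The first claim is the completed square

$$\delta^\top G\delta=(G_{\xi\xi}\delta_\xi+G_{\xi\theta}\delta_\theta)^\top G_{\xi\xi}^{-1}(G_{\xi\xi}\delta_\xi+G_{\xi\theta}\delta_\theta)+\delta_\theta^\top G^E\delta_\theta. \tag{3.2}$$

For the second, $v_\xi(\eta^*)$ and $v_\theta(\eta^*)$ are centered sample means with covariances $G_{\xi\xi}/n$ and $U/N$. Apply $\mathbb E[u^\top Au]=\operatorname{tr}(A\,\mathbb E[uu^\top])$ to each. ∎

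**3.2 Error of the Two-Step Estimator.** With $\delta=\hat\eta-\eta^*$, the estimating equation says $L\delta\approx v(\eta^*)$. Lemma 2 then suggests $2R(\hat\eta)\approx\delta^\top G\delta\approx\|v(\eta^*)\|^2$. It remains only to bound the error of these two approximations.

**Theorem 1** (Tsuda et al., 2004). *Under conditions A to C,*

$$\mathbb E[R(\hat\eta)]=\frac1{2n}\left\{d+1+\frac1{1+r}\operatorname{tr}(G^EU^{-1})\right\}+O(n^{-3/2}). \tag{3.3}$$

**Proof.** Put $s=\|L\delta\|$ and $t=\|v(\eta^*)\|$. By lemma 2, $s^2=\delta^\top G\delta$, so $s$ is comparable to the Euclidean length $|\delta|$. Let $\mu=\mathbb E[M]$, $\bar M_k=k^{-1}\sum_{i\le k}M(x_i)$, and

$$Z=t+|\nabla v(\eta^*)+L|+|\bar M_n-\mu|+|\bar M_N-\mu|.$$

Every entry here is a centered mean of at least $n$ samples, so equation 2.3 gives $\mathbb E[Z^3]=O(n^{-3/2})$.

Below, all constants are independent of the samples and of $n$ and $m$. If $\hat\eta\in B$, Taylor's theorem applied to $\log q(x,y\mid\eta)$ and to $v(\hat\eta)=0$ gives

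$$2R(\hat\eta)=s^2+O(s^3), \tag{3.4}$$

$$|s-t|\le\|L\delta-v(\eta^*)\|\le K\{Zs+(1+Z)s^2\}, \tag{3.5}$$

for some constant $K\ge1$. Fix $0<\varepsilon\le1/(6K)$ so small that $s\le\varepsilon$ implies $\hat\eta\in B$. There are three cases.

- If $s\le\varepsilon$ and $Z\le\varepsilon$, equation 3.5 gives $|s-t|\le s/2$, so $s\le2t\le2Z$. Substituting this back gives $|s-t|=O(Z^2)$. By equation 3.4, $2R(\hat\eta)=t^2+O(Z^3)$.
- If $s\le\varepsilon<Z$, both $R(\hat\eta)$ and $t^2$ are $O(Z^2)$, and hence $O(Z^3)$.
- If $s>\varepsilon$, we use $t^2\le1+Z^3$.

Thus, for every sample,

$$|2R(\hat\eta)-t^2|\le O(Z^3)+(1+2R(\hat\eta))\,\mathbf 1\{s>\varepsilon\}. \tag{3.6}$$

By the bound on $\mathbb E[Z^3]$ and equation 2.2, the right side has expectation $O(n^{-3/2})$. Equation 3.1 gives $\mathbb E[t^2]$, and $N=(1+r)n$. ∎

**Remark 1.** The simplification does not depend on our choice of regularity conditions. The original proof starts from a general expansion (its equation 4.11), which in our notation reads

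$$2\,\mathbb E[R(\hat\eta)]=\mathbb E[\delta_0^\top G\delta_0]+O(n^{-3/2}),\qquad L\delta_0=v(\eta^*).$$

Under any conditions that justify this expansion, lemma 2 alone gives equation 3.3. The estimates 3.4 to 3.6 supply the remainder bound, which the original takes from general asymptotic theory.

**Remark 2.** If equation 2.2 is weakened to consistency in probability, equation 3.6 still gives $2R(\hat\eta)=t^2+O_p(n^{-3/2})$. For the statement in expectation, equation 2.2 cannot be weakened, provided that $R$ is bounded away from zero outside each neighborhood of $\eta^*$.

To see this, keep the other assumptions, take any sufficiently small $\varepsilon$, and let $R(\hat\eta)\ge c>0$ on $\{s>\varepsilon\}$. Since $t^2\le c+Z^3/\sqrt c$, this and the first two cases above give

$$2R(\hat\eta)-t^2\ge R(\hat\eta)\,\mathbf 1\{s>\varepsilon\}-O(Z^3).$$

Equation 3.3 therefore forces $\mathbb E[R(\hat\eta)\mathbf 1\{s>\varepsilon\}]=O(n^{-3/2})$. As $1\le R(\hat\eta)/c$ on that event, equation 2.2 follows.

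**3.3 Distance to the Cramér-Rao Bound.** Tsuda et al. (2004) compare the coefficient of $1/n$ in equation 3.3 with the Cramér-Rao value

$$\beta(r)=\tfrac12\operatorname{tr}\{(G+r\bar U)^{-1}G\},\qquad \bar U=\operatorname{diag}(0,U).$$

They expand $\beta(r)$ in $1/r$ by means of a series of Moore-Penrose inverses. Equation 3.2 evaluates it exactly.

**Corollary 1.** *Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $G^EU^{-1}$. Then*

$$\beta(r)=\frac12\left\{d+1+\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+r}\right\}.$$

*The coefficient of $1/n$ in equation 3.3, minus $\beta(r)$, equals*

$$\frac12\sum_{i=1}^d\frac{\lambda_i(\lambda_i-1)}{(1+r)(\lambda_i+r)}.$$

**Proof.** The trace defining $\beta$ is unchanged when both quadratic forms are written in new linear coordinates. By equation 3.2, in the coordinates $(G_{\xi\xi}\delta_\xi+G_{\xi\theta}\delta_\theta,\ \delta_\theta)$ the form $G$ becomes $\operatorname{diag}(G_{\xi\xi}^{-1},G^E)$, while $\bar U$ stays the same. Hence

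$$2\beta(r)=d+1+\operatorname{tr}\{(G^E+rU)^{-1}G^E\},$$

which is the first claim. The second follows by subtraction. ∎

Since $\lambda_i/(\lambda_i+r)=\lambda_i/r+O(r^{-2})$, this contains their lemma 4 and their conclusion that the gap is $O(r^{-2})$.

## 4 Conclusion

The learning curve of the Fisher kernel comes from one completed square. The second training step determines the first square and costs $(d+1)/(2n)$. The first step determines the second square and costs $\operatorname{tr}(G^EU^{-1})/(2N)$. Expectations add whether or not the steps are correlated, so the proof needs no joint covariance and no central limit theorem. It also makes no use of the linear activation function. It applies equally to any realizable model $q(x\mid\theta)\,Q(y\mid x,\xi,\theta)$ that satisfies conditions A to C, with $d+1$ replaced by the dimension of $\xi$.

## Appendix: Proof of Lemma 1

We follow the compactness argument of Wald (1949). Compact parameter sets are used for a similar purpose in the semisupervised risk expansions of Zhou, Wu, Setoudehtazangi, and McLachlan (2026).

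If $\hat\eta\in B$, both maxima are interior, so $v(\hat\eta)=0$. Since $R$ is Lipschitz on $H$, it is bounded there. It thus suffices to show that $\Pr(|\hat\eta-\eta^*|>\varepsilon)=O(n^{-3/2})$.

Let $R_0(\theta)=\mathbb E_x[\log\{p(x)/q(x\mid\theta)\}]$. This function is continuous on $\Theta$ and vanishes only at $\theta^*$. Likewise, $R$ vanishes on $H$ only at $\eta^*$. Indeed, $R(\eta)=0$ forces $\theta=\theta^*$. Because $q$ is affine in $\xi$, it then forces $(\xi-\xi^*)^\top\nabla_\xi\log q(x,y\mid\eta^*)=0$ almost surely, and so $\xi=\xi^*$ because $G_{\xi\xi}$ is positive definite.

Let $\hat R_0$ and $\hat R$ be the empirical versions of $R_0$ and $R$, based on the $N$ inputs and the $n$ labeled samples, and put

$$D=\sup_H\big(|\hat R_0-R_0|+|\hat R-R|\big).$$

Along any sequence of samples with $D\to0$, the first maximization gives $R_0(\hat\theta)\le D$, so $\hat\theta\to\theta^*$ by compactness. Eventually $(\xi^*,\hat\theta)\in B$, and the second maximization gives $R(\hat\eta)\le R(\xi^*,\hat\theta)+2D\to0$, so $\hat\eta\to\eta^*$. Hence for each $\varepsilon>0$ there is a $\gamma>0$, independent of the sample sizes, such that $D\le\gamma$ implies $|\hat\eta-\eta^*|\le\varepsilon$.

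If $\bar M_n,\bar M_N\le\mu+1$, both differences in $D$ are $(2\mu+1)$-Lipschitz. If, in addition, both are at most $\gamma/4$ in absolute value on a fixed finite $\gamma/(8\mu+4)$-net of $H$, then $D\le\gamma$. So $D>\gamma$ requires one of finitely many centered sample means to exceed a fixed positive level in absolute value. By equation 2.3 and Markov's inequality, this has probability $O(n^{-3/2})$. ∎
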